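# On the Last Iterate and the Limit of the Primal-Dual Flow Method for Network Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network Lasso (nLasso) is dual to a minimum-cost flow problem, and the primal-dual method for nLasso can be read as a distributed flow algorithm. Its known $1/k$ rate concerns averaged iterates. This paper determines the worst-case rate of the iterates themselves. On graphs with $n$ nodes and $m$ edges, the normalized residual after $k$ iterations is of order $1/k+k^{-1/2}e^{-\Theta(k/(nm))}$. The upper bound holds with absolute constants for all weights, labels and sampling sets. As a consequence, polynomially many minimum-cost flow computations predict, to accuracy $\varepsilon$, which nLasso solution the method converges to, although the method may need exponentially many iterations to get there. The dependence on $1/\varepsilon$ cannot be made polylogarithmic unless P = PSPACE.

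## 1 Introduction

The nLasso [1] estimates a graph signal from a few sampled nodes by penalizing total variation. Jung [2] showed that its dual is a minimum-cost flow problem, and interpreted the primal-dual method of [3, 4] as a message passing algorithm for this problem.

The guarantee quoted in [2] concerns the running average of the signal iterates, while the flow interpretation concerns the iterates themselves. Moreover, neither the optimal flow nor the optimal signal need be unique. We ask how fast the iterates settle, and whether flow computations can predict where they settle.

The method is a proximal point iteration [5], so its residual is $O(1/\sqrt k)$ [6]. For splitting methods on general convex problems this order cannot be improved [7]; see also [8]. On polyhedral problems convergence is eventually linear, but the known constants depend on the data and deteriorate near degeneracy [9]. Bounds that exploit network matrices are available for modified methods with restarts or variable fixing [10, 11]. We analyze the unmodified method, uniformly in the data.

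The paper makes the following contributions.

- We prove that the residual of the last iterate is $O(1/k)$ after a transient whose length depends only on the size of the graph. Examples match both the rate and the transient (Theorem 1).
- We approximate any iterate, and the limit, by a polynomial number of minimum-cost flow computations (Theorem 3).
- We show that this approximation scheme cannot be turned into a high-precision algorithm unless P = PSPACE, even with two sampled nodes (Proposition 4).

For linear programs, Liu and Lu [12] split the motion of the method, within one active set, into a rotation and a drift. Our key lemma shows that for nLasso the flow cannot drift, however often the active set changes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. For a positive semidefinite matrix $A$, we write $\langle u,v\rangle_A=u^TAv$ and $\|u\|_A^2=u^TAu$. The normal cone of a convex set $\mathcal Y$ at $y$ is $N_{\mathcal Y}(y)$.

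## 2 Network Lasso and its Primal-Dual Method

Consider a connected empirical graph with $n\ge2$ nodes, $m$ edges and weights $W_e>0$. Its incidence matrix satisfies $(Bx)_e=x_i-x_j$ for $e=(i,j)$. Node $i$ has $d_i$ neighbours, and $D=\operatorname{diag}(d_i)$. Labels $\ell_i$ are known on a nonempty sampling set, whose diagonal indicator matrix is $M$. We put $\ell_i=0$ elsewhere.

With capacities $c_e=\lambda W_e$, the nLasso minimizes
$$\mathcal L(x)=\tfrac12\|M(x-\ell)\|^2+\sum_e c_e|(Bx)_e| .$$
Let $\mathcal Y=\{y:|y_e|\le c_e \text{ for all } e\}$. Then $\mathcal L(x)=\max_{y\in\mathcal Y}\Phi(x,y)$, where
$$\Phi(x,y)=\tfrac12\|M(x-\ell)\|^2+y^TBx .$$
An *optimal pair* $z^*=(x^*,y^*)$ is a saddle point of $\Phi$ on $\mathbb R^n\times\mathcal Y$, and $\Phi^*$ is its value. By [2], $y^*$ is a minimum-cost flow in the graph extended by a node $\star$ joined to the sampled nodes. Only the edges at $\star$ carry a cost.

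The method of [2] starts from $x^0=0$, $y^0=0$ and iterates
$$
\begin{aligned}
x^{k+1}&=(D+M)^{-1}(Dx^k-B^Ty^k+M\ell),\\
\tilde x^{k+1}&=2x^{k+1}-x^k,\\
y^{k+1}&=\operatorname{proj}_{\mathcal Y}\big(y^k+\tfrac12B\tilde x^{k+1}\big).
\end{aligned}\tag{1}
$$
We have shifted the flow index by one and written the capacity step as the projection derived in the supplement of [2]. An unsampled node $i$ moves by its net inflow divided by $d_i$. We write $z^k=(x^k,y^k)$ and $z^{k+1}=Sz^k$.

Distances are measured in the seminorm
$$\|z\|_P^2=\sum_{e=(i,j)}\big[(x_i-y_e)^2+(x_j+y_e)^2\big],\qquad P=\begin{pmatrix}D&-B^T\\-B&2I\end{pmatrix}.$$
Note that $\|(x,0)\|_P=\|x\|_D$, $\|(0,y)\|_P=\sqrt2\|y\|$ and $\|Bx\|\le\sqrt2\|x\|_D$. Define the increment, the residual and the initial distance by
$$\delta^k=(\Delta x^k,\Delta y^k)=z^{k+1}-z^k,\qquad r_k=\|\delta^k\|_P,\qquad R=\inf_{z^*}\|z^*\|_P .$$
Truncating $x^*$ and removing cycles from $y^*$ gives an optimal pair with $|x_i^*|\le\|\ell\|_\infty$ and $|y_e^*|\le n\|\ell\|_\infty$. Hence $R\le3n\sqrt m\,\|\ell\|_\infty$, whatever the capacities.

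As in [5], the update (1) is equivalent to
$$-P\delta^k\in\mathcal A(z^{k+1}),\qquad \mathcal A(x,y)=\big(M(x-\ell)+B^Ty,\;N_{\mathcal Y}(y)-Bx\big).\tag{2}$$
Its fixed points are the optimal pairs. For $g\in\mathcal A(z)$ and $g'\in\mathcal A(z')$ we have $(g-g')^T(z-z')\ge\|M(x-x')\|^2$. This monotonicity shows that $S$ is nonexpansive for $\|\cdot\|_P$, and that
$$\|z^{k+1}-z^*\|_P^2+r_k^2\le\|z^k-z^*\|_P^2,\tag{3}$$
$$r_k^2-r_{k+1}^2\ge\|\delta^{k+1}-\delta^k\|_P^2+2\|M\Delta x^{k+1}\|^2.\tag{4}$$
Thus $r_k$ is nonincreasing, and we recover the classical bound $r_k\le R/\sqrt{k+1}$.

The $i$th entry of $Dx-B^Ty$ is a sum of $d_i$ of the terms squared in $\|z\|_P^2$. By Cauchy–Schwarz,
$$\|(D+M)^{-1}(Dx-B^Ty)\|_D\le\|Dx-B^Ty\|_{D^{-1}}\le\|z\|_P.\tag{5}$$
Together with $\sqrt2\|y\|\le\|z\|_P+\|x\|_D$, this gives
$$\|Sz-Sz'\|_\infty\le\sqrt2\,\|z-z'\|_P.\tag{6}$$
The iterates converge to an optimal pair $z^\infty$ (Lemma 5 in Section 7).

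## 3 The Rate of the Last Iterate

Our main result gives the worst-case residual for every graph size and every $k$.

**Theorem 1.** *There is an absolute constant $C$ with the following properties.*

*(a) For every instance and every $k\ge1$,*
$$r_k\le R\,\max\Big\{\frac{64}{k},\ \sqrt{\frac8k}\;2^{-k/(Cnm)}\Big\}.$$

*(b) Let $C\le n\le m\le n^2$ and $k\ge1$. Some instance with at most $n$ nodes, at most $m$ edges and two sampled nodes has*
$$r_k\ge \frac RC\,\max\Big\{\frac1k,\ \frac1{\sqrt k}\;2^{-Ck/(nm)}\Big\}>0 .$$

The classical rate $1/\sqrt k$ is therefore sharp until $k$ is of order $nm$. After $O(nm\log n)$ iterations it is replaced by $1/k$.

The residual controls both the violation of flow conservation and the sub-optimality:
$$\|B^Ty^{k+1}+M(x^{k+1}-\ell)\|_{D^{-1}}\le r_k,\qquad \mathcal L(x^{k+1})-\Phi^*\le(R+3\|c\|)\,r_k.\tag{7}$$
After the transient, the averaging step of [2] is not needed for a $1/k$ rate.

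The proof rests on the absence of costs on the original edges. On unsaturated edges the flow increment is a potential difference, so it contains no circulation. Its divergence, in turn, forces the residual to decrease.

**Lemma 2.** *For every $k\ge1$,*
$$\|\Delta y^k\|^2\le32\,nm\,(r_{k-1}^2-r_{k+1}^2).$$

*Proof.* Put $\sigma^2=r_{k-1}^2-r_{k+1}^2$. By (4) and (5),
$$\|M\Delta x^{k+1}\|\le\sigma,\qquad\|\Delta x^{k+1}-\Delta x^k\|_D\le\|\delta^k-\delta^{k-1}\|_P\le\sigma,$$
$$\sqrt2\,\|\Delta y^{k+1}-\Delta y^k\|\le\|\delta^{k+1}-\delta^k\|_P+\|\delta^k-\delta^{k-1}\|_P\le\sqrt2\,\sigma .$$
Subtracting two consecutive signal updates gives
$$B^T\Delta y^k=-D(\Delta x^{k+1}-\Delta x^k)-M\Delta x^{k+1}.$$
Therefore $(\Delta y^k)^TBp\le2\sigma\|p\|_D$ for every $p\in\mathbb R^n$.

Let $U$ be the set of edges with $|y_e^{k+1}|<c_e$. For $e\notin U$ we have $\Delta y^k_e\,\Delta y^{k+1}_e\le0$, so $|\Delta y^k_e|\le|\Delta y^{k+1}_e-\Delta y^k_e|$. The part of $\Delta y^k$ outside $U$ thus has norm at most $\sigma$.

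On $U$ we have $\Delta y^k=\frac12B\tilde x^{k+1}$. On each component of the spanning subgraph with edge set $U$, shift $\frac12\tilde x^{k+1}$ by a constant so that it vanishes at one node. Call the result $p$. Then $Bp=\Delta y^k$ on $U$. Summing along paths gives $|p_i|\le\sqrt n\|\Delta y^k\|$, hence $\|p\|_D\le\sqrt{2nm}\,\|\Delta y^k\|$. Finally,
$$
\begin{aligned}
\|\Delta y^k\|^2&=(\Delta y^k)^TBp+\sum_{e\notin U}\Delta y_e^k\big(\Delta y^k_e-(Bp)_e\big)\\
&\le2\sigma\|p\|_D+\sigma\big(\|\Delta y^k\|+\sqrt2\|p\|_D\big)\le4\sqrt{2nm}\;\sigma\|\Delta y^k\|.\qquad\square
\end{aligned}
$$

Lemma 2 makes $\Phi(z^k)$ decrease up to a telescoping error. The method then behaves like proximal minimization of a convex function, for which a $1/k$ residual is classical [6]. Section 7 carries out this argument and proves (a) and (7). Part (b) is proved in Section 5.

## 4 Computational Aspects

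In this section the labels and capacities are rational numbers written in binary. A small residual does not mean that the iterate is near its limit. The three-node chain in Section 5 needs a number of iterations exponential in the input length. Nevertheless, the outcome can be predicted.

**Theorem 3.** *Given an instance, $\varepsilon\in(0,1)$, and either an integer $k$ in binary or $k=\infty$, one can compute $z$ with $\|z-z^k\|_\infty\le\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

The algorithm replaces $h\ge2$ iterations by one *long step* $J_h(x,y)=(x^+,y^+)$. With $b=Dx-B^Ty+hM\ell$, it is defined by
$$
\begin{aligned}
y^+&=\operatorname*{argmin}_{w\in\mathcal Y}\ \|w-y+\tfrac12Bx\|^2+\frac{h+1}{2(h-1)}\sum_i\frac{\big(b_i-(h-1)(B^Tw)_i\big)^2}{d_i+hM_{ii}},\\
x^+&=(D+hM)^{-1}\big(b-(h-1)B^Ty^+\big).
\end{aligned}\tag{8}
$$
We also put $J_1=S$. Problem (8) is a minimum-cost flow problem with separable convex quadratic costs, on the graph in which *every* node is joined to $\star$. Such problems can be solved exactly in polynomial time [13].

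The algorithm runs $q$ ordinary iterations, followed by $q$ long steps of each length $h=1,2,4,\dots$. By Theorem 1, each doubling of the elapsed time adds an error $O(R\sqrt{nm/q})$. With only the classical residual bound, this estimate would grow like $\sqrt h$.

The next result limits the precision that can be reached efficiently.

**Proposition 4.** *Given an instance, a node $i$ and $\varepsilon>0$ in binary, with the promise $|x_i^\infty|\ge\varepsilon$, deciding the sign of $x^\infty_i$ is PSPACE-complete. This holds even if $\lambda=1$ and only two nodes are sampled, with labels $\pm1$.*

Hardness results of this kind are known for other algorithms, such as the simplex method [14] and online gradient descent [15]. Here the reduction may choose nothing but an undirected graph and its capacities. Both results of this section are proved in Section 7.

## 5 Worst-Case Examples

We use two direct consequences of (1).

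- **(F1)** If $\tilde x_i^k-\tilde x_j^k\ge4c_{\{i,j\}}$, then $y^k$ saturates the edge in the direction from $i$ to $j$.
- **(F2)** Let $s$ be a sampled node with label $1$ and total incident capacity at most $\gamma\le1$. Then $x_s^k\ge0$ and $\tilde x_s^k\ge2(1-\gamma)/(d_s+1)$ for $k\ge1$. The symmetric statement holds for label $-1$.

In both examples the sampled nodes $s,s'$ are leaves with labels $1,-1$.

**A chain.** Take the chain $s,a,s'$ with capacities $2f$ and $f$, where $f\le1/(20k)$. By (F1), (F2) and induction, both edges are saturated and $x_a^j=(j-1)f/2$ for $1\le j\le k+1$. Hence $r_k\ge f/\sqrt2$, while $R\le13$. The choice $f=1/(20k)$ gives the first term in Theorem 1(b). The limit is $x_a^\infty=1-f$, so approaching it takes $\Omega(1/f)$ iterations.

**A barbell.** Let $\mathcal H$ be a graph with a node $a$ adjacent to all its other nodes. Take a second copy with node $a'$, and join $a$ to $a'$ by a path of $L\ge32$ edges. All these edges have capacity $1$. Attach $s$ to $a$ and $s'$ to $a'$ with capacity $f=1/(10\sqrt L)$. Let $w=\sum_{i\in\mathcal H}d_i$, and assume $w\ge L$.

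Let $y^\circ$ be the flow of value $f$ along the path from $a$ to $a'$. Extend it by saturating the two leaf edges. Together with the signal equal to $\pm(1-f)$ at the leaves and zero elsewhere, this is an optimal pair. Hence $R\le2$.

Now restrict $B$ and $D$ to the inner nodes and edges, keeping the degrees unchanged. Put
$$K=BD^{-1/2}/\sqrt2,\qquad X=D^{1/2}x,\qquad Y=\sqrt2\,(y-y^\circ).$$
At $k=1$ we have $X=0$ and $Y=-\sqrt2y^\circ$. While the leaf edges are saturated and no other edge is, the iteration reads
$$X^+=X-K^TY,\qquad Y^+=Y+K(2X^+-X).$$
Consider the coordinates along a singular pair of $K$ with singular value $\omega\in(0,1]$. Their squared seminorm is $|\zeta|^2$, where $\zeta=X-\omega Y+\mathrm i\sqrt{1-\omega^2}\,Y$. One iteration multiplies $\zeta$ by $1-\omega^2+\mathrm i\omega\sqrt{1-\omega^2}$. This number has squared modulus $1-\omega^2$ and distance $\omega$ from $1$.

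The total squared seminorm therefore never exceeds its initial value $2Lf^2=1/50$. This gives $|x_i|\le0.15$ and $|y_e-y^\circ_e|\le0.2$ on the inner graph. By (F1), (F2) and induction, the linear regime never ends.

We have $y^\circ=Bp$ for a potential with $|p_i|\le fL/2$. Let $\nu$ be the probability distribution of $\omega$ given by the squared coefficients of $y^\circ/\|y^\circ\|$ in the left singular vectors. Then
$$r_k^2\ge\frac1{50}\int\omega^2(1-\omega^2)^{k-1}d\nu.$$

It remains to locate $\nu$. The inner degrees sum to at most $4w$, so
$$\int\omega^{-2}d\nu\le2\|p\|_D^2/\|y^\circ\|^2\le2wL.$$
Thus $\nu\{\omega^2<1/(16wL)\}\le1/8$.

For the other tail, extend $y^\circ$ to a flow $\psi$ in which each node $i\ne a$ of $\mathcal H$ sends $fd_i/w$ to $a$, and $a'$ sends the same amounts to the copies. Then $\|\psi-y^\circ\|\le\sqrt2f$ and $\|K^T\psi\|^2=f^2/w$. The projection of $y^\circ$ on the modes with $\omega^2>16/(wL)$ thus has norm at most $f\sqrt L/4+\sqrt2f\le\|y^\circ\|/2$. These modes have $\nu$-mass at most $1/4$.

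Mass at least $5/8$ lies between the two thresholds, and so
$$r_k^2\ge\frac{e^{-32k/(wL)}}{1280\,wL}.$$
The barbell has $2|\mathcal H|+L+1$ nodes and $w+L$ edges. Within the size limits of Theorem 1(b), we can choose $wL$ within a constant factor of $\min\{k,nm\}$. This gives the second term and completes the proof of (b). $\square$

## 6 Conclusion

We have determined the worst-case rate of the last iterate of the primal-dual method for nLasso, and used it to predict the limit by minimum-cost flow computations. The numerical constants have not been optimized. Lemma 2 relies on scalar flows and on the absence of costs on the original edges. We do not know whether Theorem 1 extends to the vector-valued nLasso of [1], whose capacity constraints are Euclidean balls.

## 7 Supplementary Material

We first record a standard consequence of Hoffman's bound [16]. That bound states that the distance to the solution set of a feasible linear system is at most a constant times the largest violation. For rational systems the constant is at most exponential in a polynomial of the encoding length [17, Ch. 10].

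**Lemma 5.** *The iterates converge to an optimal pair $z^\infty$, and $\|z^k-z^\infty\|_P\le H/\sqrt k$ for some $H$ and all $k\ge1$. For rational data, $\log H$ is bounded by a fixed polynomial in the input length.*

*Proof.* The map $S$ is affine on each of $3^m$ polyhedra, according to which flows are clipped. On each of them, minimizing $\|Sz-z\|_\infty$ is a linear program. Its value is either zero or at least some $\eta>0$.

By (6), $\|Sz^k-z^k\|_\infty\le R\sqrt{2/k}$. Once this is below $\eta$, the polyhedron containing $z^k$ contains a fixed point. Hoffman's bound then gives a fixed point $z^*$ with $\|z^k-z^*\|_P\le H'/\sqrt k$. By (3), $\|z^j-z^k\|_P\le2H'/\sqrt k$ for all $j\ge k$. By (6) the iterates are Cauchy, and their limit is a fixed point. For smaller $k$ we use $\|z^k-z^\infty\|_P\le2R$. For rational data, $\log(1/\eta)$ and $\log H'$ are polynomially bounded. $\square$

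**Proof of Theorem 1(a) and (7).** The second component of (2) says that
$$(y-y^{j+1})^TBx^{j+1}\le\langle(0,y-y^{j+1}),\delta^j\rangle_P\le\sqrt2\,\|y-y^{j+1}\|\,r_j\quad\text{for all }y\in\mathcal Y.\tag{9}$$

Let $k\ge1$. The gradient of the convex function $\Phi(\cdot,y^k)$ at $x^{k+1}$ is $-D\Delta x^k$. Hence
$$\Phi(z^{k+1})-\Phi(z^k)\le-\|\Delta x^k\|_D^2+(\Delta y^k)^TBx^k+(\Delta y^k)^TB\Delta x^k.$$
Each of the last two terms is at most $\sqrt2\,r_{k-1}\|\Delta y^k\|$, by (9) and (5) respectively. The triangle inequality gives $\|\Delta x^k\|_D^2\ge(r_k-\sqrt2\|\Delta y^k\|)^2$. Using Lemma 2, we obtain
$$
\begin{aligned}
\Phi(z^{k+1})-\Phi(z^k)&\le-r_k^2+4\sqrt2\,r_{k-1}\|\Delta y^k\|\\
&\le-r_k^2+\tfrac12r_{k-1}^2+512\,nm\,(r_{k-1}^2-r_{k+1}^2).
\end{aligned}\tag{10}
$$

Next, $\Phi(x^*,y^{j+1})\le\Phi^*$. Convexity in $x$, followed by (2), (5) and (3), yields
$$\Phi(z^{j+1})-\Phi^*\le-\langle\delta^j,(x^{j+1}-x^*,0)\rangle_P\le r_j\|z^j-z^*\|_P\le r_j\|z^*\|_P.$$
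Thus $\Phi(z^{j+1})-\Phi^*\le Rr_j$. Together with (9), this proves the second bound in (7). The first follows from (2) and (5).

Sum (10) over $k>j$ and use $\Phi(z^k)\to\Phi^*$. With $\tau=2049\,nm$, we get for every $t\ge1$
$$t\,r_{j+t}^2\le\sum_{k>j}r_k^2\le2Rr_j+\tau r_j^2.$$
So if $r_j\le\rho$, then $r_{j+t}\le\rho/2$ for $t=\lceil8R/\rho\rceil+4\tau$.

We may assume $R>0$. Fix $k$ and put $\rho_q=2^{-q}R\sqrt{2/k}$. The classical bound gives $r_{\lfloor k/2\rfloor}\le\rho_0$. Halving $q$ times takes at most $8R/\rho_q+5\tau q$ further iterations.

If $\rho_0<32R/k$, we are done. Otherwise let $q\ge0$ be the largest integer with $8R/\rho_q\le k/4$ and $5\tau q\le k/4$. Then $r_k\le\rho_q$. By maximality, either $\rho_q<64R/k$ or $q+1>k/(20\tau)$. This proves (a). $\square$

**Proof of Theorem 3.** The optimality condition of (8) is
$$(h+1)Bx^++2y-Bx-2y^+\in N_{\mathcal Y}(y^+).$$
Together with the formula for $x^+$, it says that $P(z-J_hz)\in h\mathcal A(J_hz)$. Monotonicity now has two consequences. First, $J_h$ is nonexpansive for $\|\cdot\|_P$. Second, if $Pg\in\mathcal A(z)$, then $g^+=(z-J_hz)/h$ satisfies $\langle g-g^+,g^+\rangle_P\ge0$, so $\|g^+\|_P\le\|g\|_P$.

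We need an estimate of Crandall–Liggett type [18]. For $j\ge1$,
$$\|z^{j+qh}-J_h^qz^j\|_P\le h\sqrt{8q}\;r_{j-1}.\tag{11}$$
To prove it, let $u(t)$ interpolate linearly the points $z^{j+t}$ at integer times. Let $v(t)$ interpolate the points $J_h^{t/h}z^j$ at multiples of $h$. By (2) and the second consequence above, both curves have speed at most $\rho=r_{j-1}$.

Let $\bar u(t),\bar v(t)$ be the next interpolation points. Then $-P\dot u\in\mathcal A(\bar u)$ and $-P\dot v\in\mathcal A(\bar v)$, so $\langle\dot u-\dot v,\bar u-\bar v\rangle_P\le0$. Therefore
$$\frac{d}{dt}\frac12\|u-v\|_P^2\le\langle\dot u-\dot v,(u-\bar u)-(v-\bar v)\rangle_P\le2(1+h)\rho^2\le4h\rho^2.$$
Integrating over $[0,qh]$ gives (11).

By Theorem 1(a), $r_{j-1}\le A/j$ for all $j\ge1$, where $A=O(R\sqrt{nm})$. The bound on $R$ in Section 2 makes $A/\|\ell\|_\infty$ polynomial in $n$. Throughout Theorem 3, accuracy is measured in units of the label size, that is, we normalize $\|\ell\|_\infty\le1$. This is possible because (1) is homogeneous in $(\ell,c)$; for unnormalized labels, the running time is polynomial in the input length and $\|\ell\|_\infty/\varepsilon$.

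The steps of length $h$ lead from time $qh$ to time $2qh$. By (11), they add an error of at most $A\sqrt{8/q}$, and earlier errors are not amplified. Stop at the last step that does not pass time $k-1$. The remaining iterations, fewer than $h$, move the true iterate by at most $A/q$. The total error in $\|\cdot\|_P$ is thus $O(A\log k/\sqrt q)$.

A final application of $S$ converts this into a coordinatewise error, by (6). It suffices to take $q=O(1+A^2\varepsilon^{-2}\log^2k)$. Rounding to polynomially many bits after each step adds a negligible error. For $k=\infty$, Lemma 5 allows us to use $k=O(H^2/\varepsilon^2)$, whose logarithm is polynomial. $\square$

**Proof of Proposition 4.** For membership, run $O(H^2/\varepsilon^2)$ iterations with polynomially many bits. Rounding errors only add up, because $S$ is nonexpansive.

For hardness, we reduce from the truth of a quantified Boolean formula with $p$ variables, which is PSPACE-complete [19]. Put $T=2^p+1$. We first build a circuit that evaluates the formula during the time interval $[0,T]$, and then a network that simulates the circuit.

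*Step 1: cells.* A circuit consists of cells $g=1,\dots,G$. Cell $g$ has a state $\xi_g(t)$, an output $o_g=\mathbf 1[\xi_g>0]$ and a ceiling $\theta_g\in(0,\infty]$. Its drive $f_g=\alpha_g+\sum_j\alpha_{gj}o_j$ involves at most two earlier cells. The state integrates the drive and is stopped at the ceiling:
$$Z_g(t)=\xi_g(0)+\int_0^tf_g,\qquad \xi_g(t)=Z_g(t)-\max_{t'\le t}\,(Z_g(t')-\theta_g)_+.\tag{12}$$
Cells with a finite ceiling start at $0$.

A *literal* is $o_j$ or $1-o_j$. It *represents* a set $A\subseteq\{0,\dots,T-1\}$ of time slots with tolerance $\delta$ if it equals $\mathbf 1[\lfloor t\rfloor\in A]$ whenever $\operatorname{dist}(t,\mathbb Z)>\delta$. Complements are free. Fix a small $\varepsilon_0>0$. Two further operations are available.

- *Union.* Given literals $l_1,l_2$, use the ceiling $\varepsilon_0$ and the drive $(1+(T+1)/\varepsilon_0)(l_1+l_2)-1$. The state is never below $-T$. It is positive at $t$ if some input equals $1$ throughout $[t-\varepsilon_0,t]$, and nonpositive if both equal $0$ there. The tolerance grows by $\varepsilon_0$.
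- *Dilation $A\mapsto A+\{0,\dots,h\}$, for $1\le h\le T$.* Given $l$, use the ceiling $h$ and the drive $4Tl-1$. For an exact input, the state reaches $h$ in each slot of $A$. In the other slots it equals $h+a+1-t$, where $a$ is the latest earlier slot of $A$, or $-t$ if there is none. There it has the required sign and modulus at least $\operatorname{dist}(t,\mathbb Z)$. A tolerance $\delta$ changes $Z_g$ by at most $8T^2\delta$, and $\xi_g$ by at most $16T^2\delta$. The union of this cell with $l$ thus represents the dilation with tolerance $16T^2\delta+\varepsilon_0$.

If the elements of $A$ are more than $h$ apart, the shift $A+h$ is the difference of the dilations by $h$ and $h-1$.

*Step 2: evaluating the formula.* Cells $1$ and $2$ have no ceiling, and their states are $t-2^p$ and $1-t$. Cell $2$ represents $A_0=\{0\}$. With $h_i=2^{p-i}$, construct
$$A_i=A_{i-1}\cup(A_{i-1}+h_i),\qquad E_i=A_i+(h_i-1).$$
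These are the first and last slots of the dyadic blocks of length $h_i$ in $\{0,\dots,2^p-1\}$. The slots whose $i$th most significant bit is zero form $A_{i-1}+\{0,\dots,h_i-1\}$. Boolean operations therefore give the set $F_p\subseteq E_p$ of assignments satisfying the quantifier-free part.

According as the $i$th quantifier is existential or universal, put
$$F_{i-1}=E_{i-1}\cap\big(F_i+\{0,\dots,h_i\}\big)\quad\text{or}\quad F_{i-1}=E_{i-1}\setminus\big((E_i\setminus F_i)+\{0,\dots,h_i\}\big).$$
By induction, $F_i$ marks the blocks whose $i$-bit prefix makes the remaining formula true. So $F_0=\{2^p-1\}$ if the formula is true, and $F_0=\emptyset$ otherwise.

The number $G$ of cells, including the two below, is polynomial and independent of $\varepsilon_0$. Take $\varepsilon_0=(32T^2)^{-G}/(200T)$. The literal $l$ representing $F_0$ then has tolerance at most $1/(200T)$.

The last two cells have no ceiling. Cell $G-1$ starts at $-1$ with drive $2l+2o_1$. Its state is within $1/50$ of $-1+2(t-t_0)_+$, where $t_0=2^p-1$ for a true formula and $t_0=2^p$ for a false one. Cell $G$ starts at $0$ with drive $o_{G-1}-o_1$. Hence $\xi_G(T)$ is within $1/100$ of $1/2$ for a true formula, and of $-1/2$ for a false one.

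We can choose an integer $Q$ with polynomially many bits that bounds $4G+4$, $T$ and the moduli of all finite cell parameters, and such that
$$\big|\{t\in[0,T]:|\xi_g(t)|\le\eta\}\big|\le Q\eta\qquad\text{for all }\eta>0,\ g<G.\tag{13}$$
Indeed, for $g\le G-2$, induction shows that $\xi_g$ has at most $8^g$ linear pieces. Each piece has slope of modulus at least $1$ or lies at a ceiling, which is at least $\varepsilon_0$. Cell $G-1$ has slope $2$ whenever its state has modulus at most $1/4$.

*Step 3: the network.* From now on, $\tilde O(\cdot)$ hides a factor $Q^{C}$ with $C$ an absolute constant. Let $N=Q^{C_0G}$ for a sufficiently large absolute constant $C_0$. Cell $g$ will be simulated at amplitude $a_g=N^{-g}$, with $N$ iterations per unit of time.

The nodes are $s$, $b$, a node $u_g$ for each cell, and a node $v_g$ for each cell with a finite ceiling. Every node $i$ has a mirror copy $i'$, and every edge has a mirror copy of equal capacity. Only $s$ and $s'$ are sampled, with labels $1$ and $-1$. By symmetry, $x^k_{i'}=-x^k_i$.

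Put $\varphi_g=d_{u_g}a_g/N$. Put $\kappa_g=2Q\varphi_g$ if $v_g$ exists, and $\kappa_g=0$ otherwise. The edges are as follows.

1. The edge $\{s,b\}$ has capacity $\beta=1/(10n)$.
2. If $\alpha_{gj}>0$, the *input edges* $\{u_g,u_j\}$ and $\{v_g,u_j'\}$ have capacity $\varphi_g|\alpha_{gj}|/2$. If $\alpha_{gj}<0$, exchange $u_j$ and $u_j'$.
3. The edge $\{u_g,v_g\}$ has capacity $\kappa_g$.
4. Each $i\in\{u_g,v_g\}$ is joined to the four *hubs* $s,s',b,b'$, with
$$c_{\{i,b'\}}-c_{\{i,b\}}=d_iX_i,\qquad c_{\{i,s\}}-c_{\{i,s'\}}=d_iX_i+Y_i.$$
The smaller capacity in each pair is $a_g$.

Here, with $\omega_g=d_{v_g}/d_{u_g}$,
$$X_{u_g}=a_g\xi_g(0),\qquad X_{v_g}=a_g(1+1/\omega_g)\theta_g,\qquad Y_{u_g}=-Y_{v_g}=\varphi_g\Big(\alpha_g+\tfrac12\sum_j\alpha_{gj}\Big)-\kappa_g.$$
All capacities are positive rationals of polynomial length.

We use one more elementary fact.

- **(F3)** Suppose that from iteration $k_0$ on a node moves by at most $\zeta$ per iteration, and never moves down from a value at most $5\zeta$. Then $x^k,\tilde x^k\ge\min\{x^{k_0},3\zeta\}$ at this node for $k>k_0$.

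By (F2), $\tilde x_s^k\ge1/n$ for $k\ge1$. The flow $y^1$ saturates the edges at $s,s'$ and vanishes elsewhere. Hence $x_b^2=\beta/d_b$, and $x_i^2=X_i+Y_i/d_i$ for $i\in\{u_g,v_g\}$.

If $x_b^k\le5\beta$, then $\{s,b\}$ is saturated by (F1), and $b$ moves up. So (F3) with $\zeta=\beta$ gives $\tilde x_b^k\ge\beta/n$ for $k\ge2$. Consequently, for $k\ge2$, a node $i\in\{u_g,v_g\}$ with $|\tilde x_i^k|\le\beta/(2n)$ has all its hub edges saturated, with net inflow $Y_i$. By induction, for $2\le k\le TN$ the nodes of cell $g$ have values $\tilde O(a_g)$ and move by $\tilde O(a_g/N)$ per iteration.

*Step 4: the simulation error.* Let $e_0=1/N$ and
$$e_g=\frac1N+\max_{j\le g}\ \max_{2\le k\le TN}\big|x^k_{u_j}/a_j-\xi_j(k/N)\big|.$$
We claim that $e_g=\tilde O(e_{g-1})$. Write $e=e_{g-1}$, $U_k=x^k_{u_g}/a_g$ and $V_k=x^k_{v_g}/a_g$.

For an input $j$ and $k\ge3$, we have $\tilde x^k_{u_j}=a_j(\xi_j(k/N)+\tilde O(e))$. The values at cell $g$ and the input capacities are $\tilde O(a_j/N)$. By (F1), the input edges are saturated according to the sign of $\xi_j$, and this sign is constant on $[k/N,(k+1)/N]$, unless $\xi_j=\tilde O(e)$ throughout that interval. By (13), there are only $\tilde O(Ne)$ exceptional iterations.

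In all other iterations, the hub and input edges give $u_g$ the inflow $\varphi_gf_g-\kappa_g$, and give $v_g$ the opposite inflow. Edges to later cells contribute $\tilde O(\varphi_g/N)$.

Write the flow from $v_g$ to $u_g$ as $\kappa_g-N\varphi_g(\Lambda_{k+1}-\Lambda_k)$, with $\Lambda_2=0$. The sequence $\Lambda_k$ is nondecreasing, and we set it to zero if there is no ceiling. Summing the updates gives
$$U_k=Z_g(k/N)-\Lambda_k+\tilde O(e).\tag{14}$$
This proves the claim for a cell without a ceiling.

For a cell with a ceiling, we also get $U_k+\omega_gV_k=(1+\omega_g)\theta_g+\tilde O(e)$. Hence
$$V_k-U_k=(1+1/\omega_g)(\theta_g-U_k)+\tilde O(e).$$
By (F1), there is $\eta=\tilde O(e)$ such that the following holds for $k\ge3$.

- If $U_k\le\theta_g-\eta$, the edge is saturated towards $u_g$, so $\Lambda$ does not grow.
- If $U_k\ge\theta_g+\eta$, the edge is saturated towards $v_g$. The inflow of $u_g$ is then at most $(3Q+1)\varphi_g-2\kappa_g\le0$.

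The second case gives $U_k\le\theta_g+\tilde O(e)$ for all $k$. By (14) and the monotonicity of $\Lambda$,
$$\Lambda_k\ge\max_{t\le k/N}(Z_g(t)-\theta_g)_+-\tilde O(e).$$
The first case, applied with (14) at the last increase of $\Lambda$, gives the matching upper bound. Comparing (14) with (12) proves the claim. Therefore $e_G\le Q^{CG}/N\le1/10$ when $C_0$ is large enough.

*Step 5: the limit.* At $k=TN$, the nodes $u_1$ and $u_{G-1}$ have $x^k,\tilde x^k$ at least $a_1/2$ and $a_{G-1}/2$, respectively. We apply (F3) to each in turn, with $\zeta$ its total incident capacity. For cell $g$, this capacity lies between $a_g$ and $\tilde O(a_g)$.

If $x^k_{u_1}\le5\zeta$, the edges from $s$ and $b$ to $u_1$ are saturated. Its inflow is then at least $\varphi_1(1-\tilde O(1/N))>0$. So $\tilde x^k_{u_1}\ge a_1/2$ for all $k\ge TN$.

If $x^k_{u_{G-1}}\le5\zeta$, the edges from $s$, $b$ and $u_1$ to $u_{G-1}$ are saturated. Whatever its other input edge carries, its inflow is at least $\varphi_{G-1}(2-\tilde O(1/N))>0$. So $\tilde x^k_{u_{G-1}}\ge a_{G-1}/2$ for all $k\ge TN$.

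By induction, all edges at $u_G$ stay saturated from iteration $TN$ on, with net inflow $\varphi_G(1-1)=0$. Thus $x^\infty_{u_G}=x^{TN}_{u_G}$. This value has modulus at least $\varepsilon=a_G/4$, and it is positive exactly when the formula is true. $\square$
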